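# Approximating the Value of Two Prover Proof Systems With Valid Constraints on Few Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Goemans asked how large $k$ must be before the semidefinite program with all valid inner product constraints on $k$ variables attains a ratio that is NP-hard to attain. They posed the question for MAX CUT. We study it for two prover proof systems with $n$ questions and $R$ answers.

We show that for every $\beta>0$, and every fixed $R$ that is large enough in terms of $\beta$, the value $k=O(n^\beta)$ suffices. The ratio at this level is at least $R^{-1+\Omega(\beta/\log(2/\beta))}$, whereas $R^{-1+\epsilon}$ is NP-hard for every $\epsilon>0$ and suitably large $R$. For fixed $R$ and constant completeness, we also determine the soundness at which $k$ must become linear in $n$. It is $R^{-1/2}$, up to a factor of $O(\sqrt{\log R})$.

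The main tool is a way of rounding this relaxation, whose local distributions need not agree with each other and so do not support conditioning. For MAX CUT it gives a ratio of $1-O(\epsilon)$ with $k=O(r/\epsilon^2)$, provided that the graph has at most $r$ normalized eigenvalues of absolute value above $\epsilon$. The question for MAX CUT on general graphs remains open.

## 1 Introduction

We consider games with $n$ *questions*, each of which has $R\ge2$ possible *answers*. A *label* is a pair $i=(u,a)$ consisting of a question and an answer. A game $G$ assigns a weight $w_{ij}=w_{ji}\ge0$ to every two labels of different questions. A *strategy* chooses one label for each question, and collects the weight of every pair that it chooses. The largest total is denoted by $\mathrm{val}(G)$. Three kinds of games will concern us.

1. **Proof systems.** The questions are divided between two provers. A verifier draws a pair $(u,v)$ from a distribution $\pi$, and applies a predicate $V_{uv}$ to the two answers. Thus $w_{(u,a),(v,b)}=\pi(u,v)V_{uv}(a,b)$, and $\mathrm{val}(G)$ is the maximum probability of acceptance.

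2. **$d$-to-$d$ games.** These are proof systems in which, for each pair of questions, every answer of one prover is accepted together with at most $d$ answers of the other. *Unique games* have $d=1$.

3. **MAX CUT.** The questions are the vertices of a graph, $R=2$, and an edge pays its weight when its endpoints get different answers.

Feige and Lovász [7] introduced a semidefinite relaxation of the value of a proof system. Feige and Goemans [6] rounded it for $R=2$, building on Goemans and Williamson [8]. They also proposed to strengthen it by adding every valid inequality on the inner products that involves at most $k$ variables. We denote the value of this program by $\mathrm{sdp}_k(G)$. The third item of their discussion asks for the least $k$ at which the program attains an NP-hard ratio. They observed that $k=n$ is enough, and that a constant is not unless P=NP.

The NP-hard ratios are by now well understood. Polynomial time suffices for a ratio of $\Omega(\log R/R)$ [13], and this is optimal under the Unique Games Conjecture [11]. Minzer and Zheng [15], improving on Chan [5], proved the following. For all $\epsilon,\delta>0$ and all sufficiently large powers of two $R$, it is NP-hard to distinguish proof systems of value at least $1-\delta$ from those of value at most $R^{-1+\epsilon}$. Recent preprints prove the Unique Games Conjecture [17] and the optimality of the Goemans–Williamson ratio [16]. We do not rely on these two.

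Work on the programs $\mathrm{sdp}_k$ has concentrated on their limitations. Khot and Saket [12] and Raghavendra and Steurer [18] constructed integrality gaps for growing $k$, and the hierarchy is called LH in [18]. For unique games, Barak et al. [3] reached $k=\exp(\exp((\log\log n)^{\Omega(1)}))$.

The known positive results use stronger tools. Arora, Barak and Steurer [2] gave a subexponential algorithm for unique games, and Steurer [21] gave one for $d$-to-1 games. Barak, Raghavendra and Steurer [4] and Guruswami and Sinop [10] obtained related guarantees from the Lasserre hierarchy. Their roundings depend on moments of high order, which a solution of $\mathrm{sdp}_k$ does not provide.

We show that inner products alone already attain NP-hard ratios, with $k$ an arbitrarily small power of $n$.

**Theorem 1.** *Let $0<\beta<1$. There are constants $C_\beta,c_\beta>0$ such that every game satisfies*
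$$\mathrm{val}(G)\ \ge\ c_\beta\,R^{-1+\theta}\,\mathrm{sdp}_k(G)$$
*in each of the following cases:*

*(a) $k\ge C_\beta R^4n^\beta$ and $\theta=\dfrac{\beta}{60\ln(2/\beta)}$;*

*(b) $\beta\ge2/3$, $k\ge C_\beta R^7n^\beta$ and $\theta=\dfrac{2\beta-1}{4\beta-1}$.*

*In case (b) the constants are absolute.*

Given $\beta$, apply the theorem of Minzer and Zheng with $\epsilon=\theta/2$ and a large constant $R$. Then the ratio of Theorem 1(a) is NP-hard to attain, and $k=O(n^\beta)$ attains it. The program can be solved in time $(nR)^{O(k)}$. Hence $k=n^{o(1)}$ cannot attain an NP-hard ratio unless NP has algorithms that run in time $\exp(n^{o(1)})$.

For $d$-to-$d$ games, the guarantee does not depend on $R$.

**Theorem 2.** *Let $0<\beta<1$, $0<c\le1$ and $\kappa=\ln(2/\beta)$. If $G$ is a $d$-to-$d$ game, $k\ge R^2(60d/c)^{80\kappa}n^\beta$ and $\mathrm{sdp}_k(G)\ge c$, then*
$$\mathrm{val}(G)\ \ge\ \frac{c}{64}\Big(\frac{c}{60d}\Big)^{40\kappa/\beta}.$$

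In particular, the gaps of [3, 12, 18] for unique games, with completeness near 1 and soundness tending to 0, cannot persist up to $k=R^2n^\beta$ for any fixed $\beta>0$. The exponent $O(\log(2/\beta)/\beta)$ also improves on the exponent $O(1/\beta^2)$ given by the decomposition of [21].

The next theorem locates the point at which linearly many questions become necessary.

**Theorem 3.** *(a) There are absolute constants $C,c_0>0$ with the following property. If $G$ is a proof system, $2/3\le\beta<1$ and $k\ge CR^{12}n^\beta$, then*
$$\mathrm{val}(G)\ \ge\ c_0\,R^{-1/2-6(1-\beta)}\,\mathrm{sdp}_k(G)^{3/2}.$$

*(b) For every $R\ge16$ there is a $\delta>0$ such that, for infinitely many $n$, some proof system has $\mathrm{sdp}_{\lfloor\delta n\rfloor}(G)=1$ and $\mathrm{val}(G)\le8\sqrt{\ln R/R}$.*

Take $\beta=1-1/(3\log_2R)$ in (a). For fixed $R$, a sublinear power of $n$ then separates constant completeness from soundness $\Omega(R^{-1/2})$. Part (b) follows the method of [9, 20, 22], and its construction is also feasible for the Lasserre hierarchy. So, up to a factor of $O(\sqrt{\log R})$, the much weaker hierarchy of [6] has the same threshold as that of Lasserre.

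For MAX CUT itself we obtain only the following. It extends to $\mathrm{sdp}_k$ the type of guarantee that [4, 10] give for the Lasserre hierarchy.

**Theorem 4.** *Let $0<\epsilon\le1$ and $r\ge1$. Suppose that the normalized adjacency matrix of a weighted graph has at most $r$ eigenvalues of absolute value above $\epsilon$. If $k\ge1152\,r/\epsilon^2$, then its MAX CUT game satisfies $\mathrm{sdp}_k\le(1+6\epsilon)\,\mathrm{val}$.*

We say a little about the proofs. The decomposition of a graph into pieces with few large eigenvalues is due to [2, 21]. Estimating a quadratic form from a sample of its variables goes back to work on dense problems [1, 19]. We add two ingredients.

The first is Lemma 5, which replaces conditioning. It shows that any low-dimensional view of a solution is nearly realized by a distribution on fractional strategies, and that this distribution need not use any label more often than the solution does.

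The second is Lemma 8, which finds small sets by a walk with matrix weights. Its loss is linear in a parameter that also measures how badly independent answers perform. This balance produces the exponent $1/2$.

## 2 Formulations

### 2.1 The relaxation of Feige and Lovász

Represent a strategy by the 0-1 vector $x$ that marks its labels. Let $A=(w_{ij})$, with zeros between labels of the same question. The strategy collects $\frac12\langle A,xx^T\rangle$, where $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

The relaxation of [7] replaces $xx^T$ by a positive semidefinite matrix $X$. For every two questions, the entries of $X$ must form a probability distribution on their answers. We write $p_i=X_{ii}$. Thus $\sum_ap_{ua}=1$, and $X_{ua,ub}=0$ for $a\ne b$.

### 2.2 Additional valid constraints

For $k\ge2$, a positive semidefinite $X$ is *feasible at level $k$* if, for every set $T$ of at most $k$ questions, there is a distribution $P_T$ on $[R]^T$ such that
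$$X_{ua,vb}=P_T(x_u=a,\ x_v=b)\qquad\text{for all }u,v\in T\text{ and }a,b\in[R].$$
Equivalently, $X$ satisfies every linear inequality that involves at most $k$ questions and is valid for the matrices $xx^T$. We let $\mathrm{sdp}_k(G)$ be the maximum of $\frac12\langle A,X\rangle$ over such $X$.

Level 2 is the relaxation of Section 2.1. For MAX CUT we may average $X$ with the solution obtained by exchanging the two answers. This gives $X_{ua,vb}=\frac14(1\pm y_u\cdot y_v)$ for unit vectors $y_u$, which is the program of [6].

Notice that $P_T$ and $P_{T'}$ are only required to have the same marginals on pairs.

### 2.3 Smoothing

Call $X$ *smooth* if $p_i\ge1/(2R)$ for all $i$. Averaging a feasible $X$ with the moment matrix of a uniformly random strategy makes it smooth. The average is feasible, and it keeps at least half of the value.

The simplest rounding answers all questions independently, with the probabilities $p_i$. It collects $\sum w_{ij}p_ip_j$ in expectation, the sum being over unordered pairs. For smooth $X$,
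$$p_ip_j\ \ge\ \frac{\sqrt{p_ip_j}}{2R}\ \ge\ \frac{X_{ij}}{2R}.\tag{1}$$

A *fractional strategy* is a vector $z\ge0$ with $\sum_az_{ua}\le1$ for every $u$. If each question independently picks label $i$ with probability $z_i$, and otherwise picks none, the expected weight collected is $\frac12z^TAz$.

## 3 Games of low rank

Let $X$ be feasible at level $k$. Let $L$ be any matrix whose columns $L_i$ are indexed by labels, and put
$$F_u=\Big(\sum_a|L_{ua}|^2\Big)^{1/2},\qquad F=\sum_uF_u .$$

**Lemma 5.** *There are a random vector $y$ and a random fractional strategy $z$, on a common finite probability space, such that:*

*(i) $\mathbb E\,yy^T=(1-\frac1k)LXL^T+\frac1k\Sigma$, where $\Sigma$ is positive semidefinite and $\operatorname{tr}\Sigma\le F^2$;*

*(ii) $\mathbb Ez\le p$ in every coordinate;*

*(iii) $\mathbb E|y-Lz|^2\le4F^2/k$.*

**Proof.** We may assume that $F>0$. Draw questions $u_1,\dots,u_k$ independently, with probabilities $q_u=F_u/F$. Draw their answers from $P_{\{u_1,\dots,u_k\}}$, and let $i_t$ be the label obtained for $u_t$. Set
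$$y=\frac1k\sum_{t=1}^k\frac{L_{i_t}}{q_{u_t}}.$$
For $t\ne t'$, the product of terms $t$ and $t'$ has expectation $LXL^T$. This uses only the marginals of $P_T$ on pairs. For $t=t'$ the expectation is a positive semidefinite matrix of trace at most $\sum_uF_u^2/q_u=F^2$. This proves (i).

Among all ways of assigning a fractional strategy $z$ to each outcome subject to (ii), choose one that minimizes $\mathbb E|y-Lz|^2$. By convex duality, the minimum equals
$$\sup_{\theta\ge0}\ \mathbb E\,\min_z\big[\,|y-Lz|^2+\theta\cdot(z-p)\,\big],\tag{2}$$
where the inner minimum is taken separately for each outcome. Fix $\theta$, and define
$$\varphi_u(g)=\max\Big\{0,\ \max_a\,(2g\cdot L_{ua}-\theta_{ua})\Big\}.$$
Write $|y-Lz|^2=\max_g\,[2g\cdot(y-Lz)-|g|^2]$. The minimax theorem gives
$$\min_z\big[\,|y-Lz|^2+\theta\cdot z\,\big]=\max_g\Big[2g\cdot y-\sum_u\varphi_u(g)-|g|^2\Big].$$
We have $2g\cdot L_{i_t}\le\varphi_{u_t}(g)+\theta_{i_t}$ and $\mathbb E[\theta_{i_t}/q_{u_t}]\le\theta\cdot p$. Hence the expectation in (2) is at most
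$$\mathbb E\sup_g\Big[\frac1k\sum_t\frac{\varphi_{u_t}(g)}{q_{u_t}}-\sum_u\varphi_u(g)-|g|^2\Big].\tag{3}$$
The answers no longer appear. Moreover, $\sum_u\varphi_u(g)$ is the mean of the first term, because $\varphi_u=0$ whenever $q_u=0$. Replace this mean by an independent copy of the sample, and insert independent random signs $\xi_t$. Then (3) is at most
$$2\,\mathbb E\sup_g\Big[\frac1k\sum_t\xi_t\frac{\varphi_{u_t}(g)}{q_{u_t}}-\frac{|g|^2}2\Big].\tag{4}$$

We now use a contraction argument in the style of Maurer [14]. Let $h_u=2\sum_a\xi_aL_{ua}$, with fresh random signs $\xi_a$. By Jensen's inequality,
$$|\varphi_u(g)-\varphi_u(g')|\le2\max_a|(g-g')\cdot L_{ua}|\le\mathbb E|(g-g')\cdot h_u|.$$
Therefore, for any function $\Phi$ and any $s>0$,
$$\begin{aligned}
\mathbb E\sup_g[\Phi(g)+s\xi\varphi_u(g)]&=\tfrac12\sup_{g,g'}[\Phi(g)+\Phi(g')+s\varphi_u(g)-s\varphi_u(g')]\\
&\le\tfrac12\,\mathbb E\sup_{g,g'}[\Phi(g)+\Phi(g')+s|(g-g')\cdot h_u|]\\
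&=\mathbb E\sup_g[\Phi(g)+s\,g\cdot h_u].
\end{aligned}$$
The last step uses the symmetry between $g$ and $g'$, and the symmetry of the distribution of $h_u$.

Apply this to the $k$ terms of (4), one after the other. Let $h=\frac1k\sum_th_{u_t}/q_{u_t}$, with independent signs for different $t$. Then (4) is at most
$$2\,\mathbb E\sup_g\Big[g\cdot h-\frac{|g|^2}2\Big]=\mathbb E|h|^2=\frac{4F^2}k.\qquad\blacksquare$$

We apply the lemma to the eigenspace of the large eigenvalues.

**Lemma 6.** *Let $X$ be smooth and feasible at level $k$, and let $I$ be a set of labels. Let $A'$ and $D$ be symmetric matrices indexed by $I$, where $D$ is positive definite and vanishes between labels of different questions. Put*
$$N=D^{-1/2}A'D^{-1/2},\qquad \tau=\sum_{i\in I}p_iD_{ii}.$$
*Suppose that $\|N\|\le M$, and that $N$ has at most $r$ eigenvalues of absolute value above $\epsilon$, where $0<\epsilon\le M$. If $k\ge288\,R\,r\,(M/\epsilon)^2$, then there is a random fractional strategy $z$ supported on $I$ such that*
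$$\mathbb Ez\le p\qquad\text{and}\qquad\mathbb E\,z^TA'z\ \ge\ \langle A',X\rangle-3\epsilon\tau .$$

**Proof.** Let $\Pi$ be the projection onto the eigenvectors with eigenvalues of absolute value above $\epsilon$. Let $L=\Pi D^{1/2}$, with zero columns outside $I$.

Let $\Pi_u$ consist of the columns of $\Pi$ that belong to question $u$, and let $D_u$ be the corresponding block of $D$. Then $F_u^2\le\|\Pi_u\|_F^2\operatorname{tr}D_u$. By the Cauchy–Schwarz inequality and smoothness,
$$F^2\le r\operatorname{tr}D\le2Rr\tau .$$
Hence $F^2/k\le\gamma^2\tau$, where $\gamma=\epsilon/(12M)$.

Take $y$ and $z$ from Lemma 5, and set the coordinates of $z$ outside $I$ to zero. Since $X$ is positive semidefinite, $\operatorname{tr}LXL^T\le\langle D,X\rangle=\tau$. So $\mathbb E|y|^2\le2\tau$. We also have $\operatorname{tr}LXL^T\le\sum_{u,v}F_uF_v=F^2$. Parts (i) and (iii) now give
$$\big|\mathbb E\,y^TNy-\langle L^TNL,X\rangle\big|\le2M\gamma^2\tau,$$
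$$\big|\mathbb E\,(Lz)^TN(Lz)-\mathbb E\,y^TNy\big|\le M\big(4\sqrt2\,\gamma+4\gamma^2\big)\tau.$$
These errors sum to at most $12M\gamma\tau=\epsilon\tau$.

It remains to handle $E=A'-L^TNL$, which satisfies $-\epsilon D\preceq E\preceq\epsilon D$. On the one hand, $\langle E,X\rangle\le\epsilon\tau$. On the other hand, the part of $z$ that belongs to one question is a convex combination of coordinate vectors and zero. Hence $z^TDz\le\sum_iz_iD_{ii}$, and $\mathbb E\,z^TEz\ge-\epsilon\tau$ by (ii). Adding the three errors proves the lemma. ∎

**Proof of Theorem 4.** Discard isolated vertices, and let $W$ be the total weight. Take an optimal $X$ with all $p_i=1/2$. Let $A'=A$, and let $D$ be diagonal, with the weighted degree of $u$ at both labels of $u$.

The eigenvalues of $N$ are those of the normalized adjacency matrix, together with their negatives. So Lemma 6 applies with $M=1$, rank bound $2r$ and $\tau=2W$. Rounding $z$ independently gives $\mathrm{val}\ge\mathrm{sdp}_k-3\epsilon W$. Finally, $W\le2\,\mathrm{val}$. ∎

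## 4 The algorithm

Given a smooth solution $X$, we separate the pairs on which $X$ is strongly correlated from the rest. Independent answers do well on the rest. We split the strongly correlated part into pieces of low rank, round each piece by Lemma 6, and resolve the conflicts between pieces.

### 4.1 Strong edges

Partition the labels into *blocks* of size at most $b$, each contained in a single question. We shall use single labels ($b=1$) and whole questions ($b=R$).

For a pair $e=\{B,B'\}$ of blocks, define its *mass* $m_e$ and its matrix $K_{BB'}$ by
$$m_e=\sum_{i\in B,\,j\in B'}w_{ij}X_{ij},\qquad K_{BB'}=\big(w_{ij}\sqrt{p_ip_j}\big)_{i\in B,\,j\in B'} .$$
Fix $0<\lambda\le1$. Call $e$ *strong* if $m_e>0$ and
$$m_e^2\ \ge\ \lambda b\,\|K_{BB'}\|_F^2 .\tag{5}$$
The strong pairs are the edges of a graph on the blocks. Let $W_\lambda$ be their total mass, and put
$$\epsilon=\frac1{15},\qquad M=\sqrt{b/\lambda},\qquad\Gamma=(M/\epsilon)^2=\frac{225\,b}{\lambda}.$$

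**Proposition 7.** *Let $X$ be smooth and feasible at level $k$. Then $\mathrm{val}(G)\ge\eta W_\lambda/16$ in each of the following cases.*

*(a) $b=1$, $0<\beta<1$, $\kappa=\ln(2/\beta)$, $k\ge R^2\Gamma^{40\kappa}n^\beta$, and $\eta=\Gamma^{-20\kappa/\beta}$.*

*(b) $b\le R$, $2/3\le\beta<1$, $\sigma=\frac{1-\beta}{2\beta-1}$, $k\ge R^4\Gamma^4n^\beta$, and $\eta=\lambda\Gamma^{-\sigma}/900$.*

We need some notation for the proof. Let $H$ be an induced subgraph of the graph of strong edges, with $h$ blocks and total mass $W>0$. For a block $B$ of $H$, let
$$\Delta_B=\frac Wh+\sum_{e\ni B}m_e ,$$
where the sum is over edges of $H$. Thus $\sum_B\Delta_B=3W$.

Let $K$ be the symmetric matrix that has the block $K_{BB'}$ for each edge of $H$, and is zero elsewhere. Let $Q$ be block diagonal, with blocks
$$Q_B=\frac{\Delta_B}b\,I+\lambda b\sum_{e=\{B,B'\}}\frac{K_{BB'}K_{BB'}^T}{m_e}.$$
Finally, let $N_H=Q^{-1/2}KQ^{-1/2}$. By (5),
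$$\operatorname{tr}Q\le5W,\qquad\|(N_H)_{BB'}\|\le\frac{M\,m_e}{\sqrt{\Delta_B\Delta_{B'}}}.\tag{6}$$
Define $\|f\|_1=\sum_B\sqrt{\Delta_B}\,|f_B|$, where $|f_B|$ is the Euclidean norm of the part of $f$ in $B$. The second bound in (6) implies that
$$\|N_Hf\|_1\le M\|f\|_1\qquad\text{and}\qquad\|N_H\|\le M,$$
the latter by the Schur test.

Fix an integer $r$. We say that $H$ has *low rank* if $W=0$, or if $N_H$ has at most $r$ eigenvalues of absolute value above $\epsilon$. This is always the case when $H$ has at most $r$ labels.

### 4.2 Finding a small set

A set $S$ of blocks of $H$ *retains* a fraction $\eta$ if the mass of the edges inside $S$ is at least $\eta$ times the mass of the edges of $H$ that touch $S$.

**Lemma 8.** *Suppose that $H$ does not have low rank. Then there are numbers $3h\ge g_0\ge g_1\ge\cdots$, with $g_t\ge r/(b\Gamma^t)$, that have the following property. For every $t\ge0$, some nonempty set $S$ has*
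$$|S|\le\frac{96\,h\,g_t}{g_{t+1}^2}\qquad\text{and retains a fraction}\qquad\frac{b\,g_{t+1}}{4g_t}.$$

**Proof.** Write $N=N_H$, and let $\Pi$ be the projection onto its eigenvectors with eigenvalues of absolute value above $\epsilon$. Since $\operatorname{tr}\Pi>r$, some block $B_0$ has $\operatorname{tr}\Pi_{B_0B_0}\ge r\Delta_{B_0}/(3W)$. So some coordinate vector $f_0$ in $B_0$ has $|\Pi f_0|^2\ge r\Delta_{B_0}/(3Wb)$. Set
$$f_t=N^tf_0,\qquad g_t=\frac{3W\,|f_t|^2}{\Delta_{B_0}M^{2t}}.$$
The sequence $g_t$ is nonincreasing because $\|N\|\le M$. We have $g_0\le3h$ because $\Delta_{B_0}\ge W/h$. The lower bound on $g_t$ follows from $|f_t|\ge\epsilon^t|\Pi f_0|$.

Fix $t$, and let $f$ and $f'$ be the unit vectors in the directions of $f_t$ and $f_{t+1}$. Then
$$\nu:=f'\cdot Nf=M\sqrt{g_{t+1}/g_t},\qquad\|f\|_1,\ \|f'\|_1\le\Lambda:=\sqrt{3W/g_{t+1}} .$$
Put $\zeta=(\nu/4M)^2/\Lambda$. Let $S_0$ consist of the blocks $B$ with $\max(|f_B|,|f'_B|)>\zeta\sqrt{\Delta_B}$. Then $\sum_{B\in S_0}\Delta_B\le2\Lambda/\zeta$, and hence
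$$|S_0|\le\frac hW\cdot\frac{32M^2\Lambda^2}{\nu^2}=\frac{96\,h\,g_t}{g_{t+1}^2}.$$

Outside $S_0$, each of $f$ and $f'$ has Euclidean norm at most $\sqrt{\zeta\Lambda}=\nu/(4M)$. So the principal submatrix of $N$ on $S_0$ has norm at least $\nu/2$. Multiply an extreme eigenvector of this submatrix by $Q^{-1/2}$. We obtain a nonzero vector $\psi$, supported on $S_0$, with
$$\psi^TK\psi=\mu\,\psi^TQ\psi,\qquad|\mu|\ge\nu/2.\tag{7}$$

For any matrix $C$ and vectors $y,y'$,
$$\min(|y|^2,|y'|^2)\ \ge\ 2\,y^TCy'-|Cy'|^2-|C^Ty|^2 .$$
Indeed, this follows by expanding $|y-Cy'|^2\ge0$ and $|y'-C^Ty|^2\ge0$. Apply it on each edge with $C=\mu\lambda bK_{BB'}/m_e$, multiply by $m_e$, and sum. Using (7), we get
$$\begin{aligned}
\sum_{e=\{B,B'\}}m_e\min(|\psi_B|^2,|\psi_{B'}|^2)
&\ge\lambda b\Big[\mu\,\psi^TK\psi-\mu^2\Big(\psi^TQ\psi-\frac1b\sum_B\Delta_B|\psi_B|^2\Big)\Big]\\
&=\lambda\mu^2\sum_B\Delta_B|\psi_B|^2 .
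\end{aligned}$$

Consider the level sets $S=\{B:|\psi_B|^2>s\}$ for $s\ge0$. The left side is the integral over $s$ of the mass inside $S$. The last sum is the integral of $\sum_{B\in S}\Delta_B$, which is at least the mass touching $S$. Hence some nonempty level set retains a fraction
$$\lambda\mu^2\ \ge\ \frac{\lambda\nu^2}4=\frac{b\,g_{t+1}}{4g_t}.$$
It is contained in $S_0$. ∎

### 4.3 Proof of Proposition 7

In both cases we first find disjoint sets of blocks, called *pieces*, that induce subgraphs of low rank and contain total mass at least $\eta W_\lambda$. Our choice of $r$ will satisfy $k\ge288Rr\Gamma$. Recall that $\Gamma\ge225$.

**Decomposition in case (a).** Let $r=\lceil3Rn^\beta\Gamma^{32\kappa}\rceil$. Then $288Rr\Gamma\le R^2\Gamma^{40\kappa}n^\beta$. Also $\ln(3h)\le(\ln r)/\beta$ for every subgraph, since $h\le nR$. Put
$$\ell=\Big\lfloor\frac{\ln r}{2\ln\Gamma}\Big\rfloor\ge\frac{\ln r}{4\ln\Gamma}\ge8\kappa,\qquad\alpha=\frac{20\kappa\ln\Gamma}{\ln r}.$$
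We prove, by induction on $h$, that $H$ has pieces containing mass at least $h^{-\alpha}W$. This is clear if $H$ has low rank.

Otherwise, apply Lemma 8. We have $g_\ell\ge\sqrt r$, and so $\ln g_0/\ln g_\ell\le2/\beta=e^\kappa$. Hence for some $t<\ell$ the number $g=g_{t+1}\ge\sqrt r$ satisfies
$$\ln g_t\le e^{\kappa/\ell}\ln g\le(1+a)\ln g,\qquad\text{where }a=2\kappa/\ell\le1/4 .$$
Since $g\ge96^4$, the corresponding set has $|S|\le96hg^{a-1}\le h/\sqrt g$. It retains a fraction
$$g^{-a}/4\ \ge\ g^{-a-4/\ln r}\ \ge\ g^{-\alpha/2}.$$
The last inequality uses $a\le8\kappa\ln\Gamma/\ln r$ and $\kappa\ln\Gamma\ge2$.

Apply the induction hypothesis to $S$ and to $H-S$. The pieces in $S$ contain at least a fraction $|S|^{-\alpha}g^{-\alpha/2}\ge h^{-\alpha}$ of the mass touching $S$. The pieces in $H-S$ contain at least a fraction $h^{-\alpha}$ of the remaining mass. This completes the induction. Finally, $h^{-\alpha}\ge\Gamma^{-20\kappa/\beta}=\eta$.

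**Decomposition in case (b).** Let $n_0=3nR^3$ and $r=\lceil5\Gamma n_0^\beta\rceil$. Then $288Rr\Gamma\le R^4\Gamma^4n^\beta$. Suppose that $H$ does not have low rank, which implies $r<n_0$. Put
$$\ell=\Big\lceil\frac{\ln(n_0/r)}{\sigma\ln\Gamma}\Big\rceil .$$
In Lemma 8 we have $g_0/g_\ell\le(n_0/r)\Gamma^\ell\le\Gamma^{(1+\sigma)\ell}$. Hence $g_t/g_{t+1}\le\Gamma^{1+\sigma}$ for some $t<\ell$. The corresponding set $S$ retains a fraction $b/(4\Gamma^{1+\sigma})=\eta$.

We have $\sigma\le1$, $\Gamma^\ell\le\Gamma(n_0/r)^{1/\sigma}$, $hb^2\le n_0$ and $1+1/\sigma=\beta/(1-\beta)$. So the number of labels in $S$ is at most
$$b|S|\ \le\ \frac{96\,hb^2\,\Gamma^{1+\sigma+\ell}}r\ \le\ 96\,\Gamma^3\Big(\frac{n_0}r\Big)^{\beta/(1-\beta)}\ \le\ r .$$
The last step holds because $(96\Gamma^3)^{1-\beta}\le5\Gamma$. Thus $S$ has low rank.

Make $S$ a piece, delete it, and repeat until the remaining graph has low rank. That graph is the last piece. The pieces contain at least a fraction $\eta$ of the mass.

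**Rounding one piece.** Let $H$ be a piece of mass $W>0$. Let $A'$ hold the weights $w_{ij}$ on its edges, so that $\langle A',X\rangle=2W$. With $P$ the diagonal matrix of the $p_i$, we have $K=P^{1/2}A'P^{1/2}$. Set $D=P^{-1/2}QP^{-1/2}$.

Then $D^{-1}A'$ is similar to $Q^{-1}K$, so $D^{-1/2}A'D^{-1/2}$ has the same eigenvalues as $N_H$. Moreover, $\tau=\operatorname{tr}Q\le5W$ by (6). Lemma 6 gives a random fractional strategy $z$ on the labels of the piece, with
$$\mathbb Ez\le p,\qquad\tfrac12\,\mathbb E\,z^TA'z\ \ge\ \tfrac12(2W-15\epsilon W)=W/2 .$$

**Combining the pieces.** Activate each piece independently with probability $1/4$. An active piece draws its $z$, and then independently proposes at most one label for each question, label $i$ with probability $z_i$. A question that receives exactly one proposal adopts it. The other questions are answered arbitrarily.

The pieces have disjoint sets of labels, and each satisfies $\mathbb Ez\le p$. Hence a given question receives a proposal from outside a given piece with probability at most $1/4$. So when a piece proposes two labels, both are adopted with probability at least $1/2$, independently of the choices made in that piece.

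A piece of mass $W$ therefore contributes at least $\frac14\cdot\frac12\cdot\frac W2$ in expectation. Summing over the pieces proves the proposition. ∎

### 4.4 The performance guarantees

In each proof, $X$ is an optimal solution that has been smoothed as in Section 2.3.

**Proof of Theorem 1.** Take $b=1$. A pair of labels with positive mass is strong exactly when $X_{ij}\ge\sqrt{\lambda p_ip_j}$. By (1), independent answers collect at least a fraction $1/(2R\sqrt\lambda)$ of the mass of the other pairs.

By Proposition 7, some strategy collects a fraction $\Omega(\lambda^s)$ of the mass of the strong pairs. Here $s=20\kappa/\beta$ in case (a), with a constant that depends on $\beta$. In case (b), $s=1+\sigma=\beta/(2\beta-1)$, with an absolute constant.

Put $\theta_0=1/(2s+1)$ and $\lambda=R^{-2\theta_0}$. Both fractions are then $\Omega(R^{-1+\theta_0})$, and one of the two classes has at least half of the mass.

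In case (a), $\theta_0\ge1/(3s)=\beta/(60\kappa)$ and $\Gamma^{40\kappa}\le225^{40\kappa}R^2$. In case (b), $\theta_0=(2\beta-1)/(4\beta-1)\le1/3$ and $\Gamma^4\le225^4R^3$. So the stated values of $k$ suffice. ∎

**Proof of Theorem 2.** Take $b=1$ and $\sqrt\lambda=c/(4d)$, so that $\Gamma=(60d/c)^2$. For each pair of questions, the accepted pairs of labels satisfy
$$\sum\sqrt{p_ip_j}\le\tfrac12\sum(p_i+p_j)\le d .$$
Hence the pairs that are not strong have total mass at most $d\sqrt\lambda=c/4$. Since $X$ has value at least $c/2$, we get $W_\lambda\ge c/4$. Now apply Proposition 7(a). ∎

**Proof of Theorem 3(a).** Let $c=\mathrm{sdp}_k(G)$. If $c\le1/R$, then (1) gives $\mathrm{val}(G)\ge c/(4R)\ge c^{3/2}/(4\sqrt R)$. So assume that $c>1/R$.

Take whole questions as blocks, and let $\lambda=\sqrt{c/R}$. Then $\Gamma\le225R^2$. For a pair of questions, let $c_{uv}$ be the probability of acceptance under $X$, and let $\iota_{uv}$ be the probability of acceptance under independent answers. The pair has mass $\pi(u,v)c_{uv}$, and $\|K_{uv}\|_F^2=\pi(u,v)^2\iota_{uv}$. So a pair of positive mass that is not strong has
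$$\iota_{uv}>\frac{c_{uv}^2}{\lambda R}.$$

Suppose that these pairs have total mass at least $c/4$. By the Cauchy–Schwarz inequality, independent answers are then accepted with probability at least
$$\frac{(c/4)^2}{\lambda R}=\frac{c^{3/2}}{16\sqrt R}.$$

Otherwise $W_\lambda\ge c/4$. We have $\sigma\le\min\{1,3(1-\beta)\}$, and so $\Gamma^\sigma\le225R^{6(1-\beta)}$. Proposition 7(b) applies as soon as $k\ge225^4R^{12}n^\beta$, and it gives
$$\mathrm{val}(G)=\Omega\big(c\,\lambda\,R^{-6(1-\beta)}\big)=\Omega\big(c^{3/2}R^{-1/2-6(1-\beta)}\big).\qquad\blacksquare$$

## 5 Games that need linearly many questions

We prove Theorem 3(b). The argument is that of Grigoriev [9], Schoenebeck [20] and Tulsiani [22], applied to a pairwise independent code as in Chan [5]. We include it to obtain the stated parameters. The notation of this section is independent of Section 4.

**The game.** Let $q$ be the largest power of two not exceeding $\sqrt{R/\ln R}$, and let $K=2^{\lfloor\log_2R\rfloor}/q$. Then
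$$2\le q\le K,\qquad q\ge\tfrac12\sqrt{R/\ln R},\qquad K\ge\tfrac12\sqrt{R\ln R}.$$
Let $Z$ be an $\mathbb F_2$-vector space of size $q$, with a standard inner product. Let $\phi:\mathbb F_K\to Z$ be an $\mathbb F_2$-linear surjection. Consider the code
$$\mathcal C=\big\{(y+\phi(ty'))_{t\in\mathbb F_K}:\ y\in Z,\ y'\in\mathbb F_K\big\}.$$
It has at most $R$ words, and any two of its coordinates are independent and uniform. Hence every nonzero word of $\mathcal C^\perp$ has at least three nonzero coordinates.

Take $N$ variables, divided into $K$ equal groups, and $N$ constraints. For each constraint $e$ and each $t\in\mathbb F_K$, choose a variable $v(e,t)$ from group $t$ and a shift $s_{e,t}\in Z$, all uniformly and independently. We call $(e,t)$ a *slot*.

The verifier picks a random slot. It sends $e$ to the first prover, who answers with a word $y\in\mathcal C$. It sends $v(e,t)$ to the second prover, who answers with $x\in Z$. It accepts if $x=y_t+s_{e,t}$, and it rejects any answer of another form. There are $n=2N$ questions.

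**The value.** There are at most $R^{2N}$ strategies. For each of them, the number of accepted slots is binomial with parameters $KN$ and $1/q$, over the choice of the shifts. This number exceeds $2N\ln R+2KN/q$ with probability at most
$$\exp\big(1.8\,KN/q-2N\ln R-2KN/q\big).$$
So with probability $1-o(1)$,
$$\mathrm{val}(G)\le\frac{2\ln R}K+\frac2q\le8\sqrt{\ln R/R}.$$

**Expansion.** Reveal the slots of a set of $j$ constraints in order. Call a slot a *repeat* if its variable has already appeared. Each slot is a repeat with conditional probability at most $jK/N$. For $j\le N/K$, the probability that some set of $j$ constraints has at least $9j/8$ repeats is therefore at most
$$\binom Nj2^{Kj}\Big(\frac{jK}N\Big)^{9j/8}\le\Big(3\cdot2^KK^{9/8}(j/N)^{1/8}\Big)^j .$$
Choose $\eta=\eta(K)>0$ so that this is at most $4^{-j}$ for all $j\le\eta N$. These probabilities sum to at most $1/3$.

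Fix an instance that has the above value and no such set. In any set of $j\le\eta N$ constraints, at most $9j/4$ slots then share their variable with another slot of the set.

Consider a family $\gamma=(\gamma_e)$ with $\gamma_e\in\mathcal C^\perp$, and let $|\gamma|$ be the number of its nonzero members. Define $\partial\gamma\in Z^N$ by adding each $\gamma_{e,t}$ to coordinate $v(e,t)$. For $\alpha\in Z^N$, let $|\alpha|$ be the size of its support. Every nonzero $\gamma_e$ occupies at least three slots, and so
$$|\partial\gamma|\ge\tfrac34|\gamma|\qquad\text{whenever }|\gamma|\le\eta N.\tag{8}$$

**The solution.** Call $\alpha$ *derivable* if $\alpha=\partial\gamma$ for some $\gamma$ with $|\gamma|\le\eta N/2$. By (8), this $\gamma$ is unique. Put
$$\chi(\alpha)=(-1)^{\sum_{e,t}\gamma_{e,t}\cdot s_{e,t}},$$
and put $\chi(\alpha)=0$ if $\alpha$ is not derivable.

Let $w=\lfloor\eta N/16\rfloor$. Suppose that $\alpha$ and $\alpha'$ are derivable, with supports of size at most $2w$. By (8), their families have size at most $\eta N/6$. Hence $\alpha+\alpha'$ is derivable, and $\chi(\alpha+\alpha')=\chi(\alpha)\chi(\alpha')$. This has two consequences.

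First, the matrix $Y_{\alpha\alpha'}=\chi(\alpha+\alpha')$, indexed by the vectors with $|\alpha|\le w$, is block diagonal. Each block has the form $\xi\xi^T$ for a vector $\xi$ of signs. So $Y$ is positive semidefinite.

Second, let $U$ be a set of at most $w$ variables. The derivable vectors supported on $U$ form a subspace, on which $\chi$ is a character. Let $x$ be uniform among the assignments to $U$ that satisfy $(-1)^{\alpha\cdot x}=\chi(\alpha)$ on this subspace. Then $\mathbb E(-1)^{\alpha\cdot x}=\chi(\alpha)$ for every $\alpha$ supported on $U$. If $U$ contains all variables of a constraint $e$, then $(x_{v(e,t)}+s_{e,t})_t$ is orthogonal to $\mathcal C^\perp$. It is therefore a word of $\mathcal C$, which we take as the answer to $e$.

In this way the indicator of every label becomes a function of at most $K$ variables. Let $\hat f_i$ be its vector of Fourier coefficients, and set $X_{ij}=\hat f_i^TY\hat f_j$. Then $X$ is positive semidefinite. On any $\lfloor w/K\rfloor$ questions it agrees with the distribution just described, under which the verifier always accepts. So $\mathrm{sdp}_k(G)=1$ for $k=\lfloor w/K\rfloor$, which is linear in $n$. ∎

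## 6 Discussion

Table 1 collects our bounds for fixed $R$. The first two rows are guarantees for all instances. The last row is a limitation.

| Level $k$ | Ratio $\mathrm{val}/\mathrm{sdp}_k$ | Value of a proof system with $\mathrm{sdp}_k=1$ |
|---|---|---|
| $O(n^\beta)$, any fixed $\beta>0$ | $\ge c_\beta R^{-1+\beta/(60\ln(2/\beta))}$ | $\ge c_\beta R^{-1+\beta/(60\ln(2/\beta))}$ |
| $O(n^{1-1/(3\log_2R)})$ | $\Omega(R^{-2/3})$ | $\Omega(R^{-1/2})$ |
| $\delta(R)\,n$ | can be $O(\sqrt{\log R/R})$ | can be $O(\sqrt{\log R/R})$ |

*Table 1: The relaxation with all valid constraints on $k$ questions.*

Theorem 1 also limits how short a proof system with few answers can be. Suppose that 3SAT formulas of size $N$ reduce in polynomial time to proof systems with $N^C$ questions, completeness $1/2$ and soundness $R^{-1+\epsilon}$. Here $C>1$, and $R$ lies between a sufficiently large constant and $N^{o(1)}$.

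If $\epsilon<1/(60\,C\ln2C)$, we can choose $\beta<1/C$ so that $\theta>\epsilon$ in Theorem 1(a). Solving the relaxation then decides 3SAT in time $\exp(N^{\beta C+o(1)})$. Barring such an algorithm, the reduction of [15], and any other with its parameters, needs $C=\Omega(1/(\epsilon\log(1/\epsilon)))$.

We close with some questions that we could not answer.

1. The original question of [6] remains open for general graphs. Is there a $\beta<1$ such that $k=n^\beta$ beats the Goemans–Williamson ratio by a constant? Our decomposition loses a constant factor. This is affordable when $R$ is large, but not when $R=2$. The same applies to MAX 2SAT and MAX DICUT.

2. As $\beta\to1$, the exponent of the ratio lies between $1/2$ and $2/3$. Theorem 3 settles it for constant completeness. The bounds are furthest apart when the relaxation has value about $R^{-1/3}$.

3. For small fixed $\beta$ and $R\to\infty$, we know of no gap at level $n^\beta$ that is polynomially stronger than that of Theorem 3(b). Does the guarantee of Theorem 1 really have to deteriorate as $\beta$ decreases?

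4. Lemma 5 does not use positive semidefiniteness, and it uses the constraints only on a random sample of the questions. Which other roundings that are based on conditioning can be carried out with inner products alone?
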